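# TRUST-REGION NEWTON METHODS ON A FINITE BARRIER CAN NEED $2^{\Omega(n^{1/3})}$ STEPS FOR EVERY CHOICE OF RADII

Claude

*Autonomous unpublished manuscript*

**Abstract:** Primal-dual interior-point algorithms based on the finite exponential kernel function have polynomial complexity. We show that polynomiality is lost when the same kernel is used as an ordinary barrier and minimized by trust-region or regularized Newton steps, however the radii and regularization weights are chosen. For a polynomially large kernel parameter, we construct diagonal semidefinite problems of order $n$ and polynomial size on which $2^{\Omega(n^{1/3})}$ feasible steps, started on the central path, cannot halve the optimality gap. The algorithm may know the instance. At each step it may choose a Taylor model of even order $\mathcal O(n^{1/3})$, a convex trust region of any size, and a smaller barrier parameter. The eccentricity of the regions and the total reduction of the barrier parameter must be bounded by a number fixed in advance, which may be exponentially large. The same bound holds for descent methods of this type on sums of exponentials, log-sum-exp functions and logistic losses with offsets. Line searches and momentum are not covered.

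**Key words:** *finite barrier, kernel function, lower complexity bound, semidefinite optimization, trust-region method*

**Mathematics Subject Classification:** *90C22, 90C51, 90C60*

---

## 1 Introduction

We study the semidefinite optimization (SDO) problem

$$\max\Big\{b^Ty:\ S(y):=C-\sum_{i=1}^m y_iA_i\succeq 0\Big\},\tag{1.1}$$

where $C,A_i\in\mathbf S^n$ and $b\in\mathbf R^m$, together with the kernel function

$$\psi(t):=\frac{(\log q)(t^2-1)}{2}+\frac1\sigma\big(q^{\sigma(1-t)}-1\big),\qquad q\ge e,\ \sigma\ge1 .\tag{1.2}$$

This function is finite at $t=0$. Bai, El Ghami and Roos [4] introduced the case $q=e$. Cho [8] treated general $q$ and obtained the bound $\mathcal O((\log q)^{3/2}\sqrt n\,\log n\,\log\frac n\epsilon)$ for a large-update primal-dual algorithm.

These results suggest that a polynomial algorithm does not need an infinite barrier. However, in [4, 8] the kernel enters the Newton system only through its right-hand side. The matrix of the system is that of the logarithmic barrier method. This leaves open whether the derivatives of the finite barrier itself can drive a polynomial method.

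Trust-region and regularized Newton methods [5, 10, 19] are the natural candidates. On sums of exponentials they converge linearly, with iteration bounds proportional to the diameter of a level set [9, 12, 16]. This diameter can be exponential in the input size, whereas interior-point methods with self-concordant barriers solve the same problems in polynomially many iterations [6]. Karimireddy, Stich and Jaggi [16] propose the study of adaptive choices of the radius.

Our aim is to show that no choice of radii closes this gap. Fix a large integer $N$ and an integer $\chi\ge2$. Consider steps that minimize a Taylor model of even order at most $N$ over a convex region of eccentricity at most $\chi$. We prove two results, each for instances with $n=\mathcal O(N^3)$ whose linear part has condition number at most $2$.

* Let $\sigma\log q\ge cN^3(N^2+\log\chi)$, where $c$ is an absolute constant. There is an instance of (1.1) on which $2^N$ such steps, started at the center for $\mu=1$, cannot halve the optimality gap. This holds for all feasible iterates and all nonincreasing barrier parameters in $[1/\chi,1]$ (Theorem 4.7).
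* There is a sum of $n$ exponentials on which $2^N$ such steps cannot halve the optimality gap while staying in the initial level set. The same is true for a log-sum-exp function and for a logistic loss with offsets (Theorem 4.8).

Earlier lower bounds are of other kinds. The oracle bounds of [3] need a dimension at least as large as the number of steps. The slow examples of [7, 14] are nonconvex. The convex examples of [15] concern line searches and are not families of polynomial size. The exponential bounds of [1, 2] concern methods that stay near a central path, and they use data of exponential length.

Our construction iterates a zigzag map. This idea goes back to Klee and Minty [17] and also underlies Nesterov's function studied in [14]. Bending a central path by redundant constraints is taken from [11], and exponentially long solution paths of convex quadratic problems appear in [13]. A long path does not by itself give our result, because level sets are convex and the algorithm need not follow the path. The new ingredient is a family of auxiliary variables that prevents shortcuts for all radii.

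Section 2 defines the class of algorithms. Section 3 constructs the test problems. Section 4 analyzes the iterates and proves the two theorems.

Notation: $\mathbf S^n$ is the set of symmetric $n\times n$ matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\log$ is the natural logarithm. All constants in $\mathcal O(\cdot)$ are absolute. Throughout, $N$ exceeds a sufficiently large absolute constant.

## 2 Preliminaries

Formula (1.2) defines a strongly convex function on all of $\mathbf R$. For linearly independent $A_i$ and $\mu>0$, let

$$\Phi_\mu(y):=-\frac{b^Ty}{\mu}+\mathbf{Tr}\,\psi(S(y)).$$

Its unique minimizer $y(\mu)$ is called the $\mu$-center.

**Definition 2.1.** Let $f$ be smooth, and let $T(p)$ be the Taylor polynomial of order $r$ of $p\mapsto f(y+p)$. A vector $p$ is a *$\chi$-admissible step of order $r$* for $f$ at $y$ if

$$-\nabla T(p)^Tp\ \ge\ \frac1\chi\,\|\nabla T(p)\|\,\|p\| .\tag{2.1}$$

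This notion is unchanged if $f$ is multiplied by a positive constant or shifted by a constant. We say that a convex set has *eccentricity at most $\chi$* if it lies between two Euclidean balls centered at $0$ whose radii have ratio $\chi$.

**Lemma 2.2.** *For $\chi\ge2$, the following steps are $\chi$-admissible:*

*(i) a minimizer of $T$ over a convex set of eccentricity at most $\chi$;*

*(ii) a minimizer of $T(p)+\varphi(|p|)$, where $\varphi$ is nondecreasing and $|\cdot|$ is a norm whose unit ball has eccentricity at most $\chi$;*

*(iii) any $p$ with $\|\nabla T(p)+\nu p\|\le\frac\nu2\|p\|$ for some $\nu\ge0$, and $p=0$.*

*Proof.* (i) Let the two radii be $\Delta/\chi$ and $\Delta$, and suppose $g:=\nabla T(p)\ne0$. Optimality gives $g^T(p'-p)\ge0$ for $p':=-(\Delta/\chi)g/\|g\|$. Hence $-g^Tp\ge\Delta\|g\|/\chi\ge\|g\|\|p\|/\chi$.

(ii) If $p\neq0$, then $p$ minimizes $T$ over $\{p':|p'|\le|p|\}$, so (i) applies.

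(iii) If $\nabla T(p)$ and $p$ are nonzero, the angle between $-\nabla T(p)$ and $p$ is at most $\pi/6$. □

Thus full Newton steps, trust-region steps, Levenberg–Marquardt steps and cubically regularized steps are admissible for all values of their parameters. A rejected trial step counts as $p=0$. We place no computability requirement on the choices in the following scheme, and we do not require descent.

---

**Trust-Region Barrier Algorithm for SDO**

---

Input: an order bound $N$ and an eccentricity bound $\chi\ge2$.

**begin**
  $\mu_0:=1$; $y^0:=y(1)$;
  **for** $k=1,2,\dots$ **do**
    choose $\mu_k\in[1/\chi,\mu_{k-1}]$ and an even $r\in[2,N]$;
    choose a $\chi$-admissible step $p$ of order $r$ for $\Phi_{\mu_k}$ at $y^{k-1}$ with $S(y^{k-1}+p)\succeq0$;
    $y^k:=y^{k-1}+p$;
**end**

---

With $-\log t$ in place of $\psi$, this scheme contains the polynomial short-step barrier method [18].

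The derivative of the Taylor polynomial of order $r$ of $e^z$ is $P(z):=\sum_{i=0}^{r-1}z^i/i!$.

**Lemma 2.3.** *Let $r\in[2,N]$ be even. Then $P(z)>0$ for $z>-1$, $P(z)<0$ for $z\le-N$, and $|P(z)|\le(1+|z|)^N$.*

*Proof.* The signs follow from $P(z)=\sum_{i=0,2,\dots,r-2}\frac{z^i}{i!}\big(1+\frac z{i+1}\big)$. The bound follows from the binomial theorem. □

## 3 Kernel Functions and Test Problems

We first define a model function and then realize it by the kernel (1.2). Put

$$\omega:=2^{-6N},\quad \delta:=2^{N+2}\omega,\quad \Lambda:=\omega^{-2},\quad G:=20N^2,\quad D:=G/\omega,$$

$$M:=8G+2,\quad R:=7M,\quad m:=N(R+2)+1,\quad W:=\chi^42^{10G}.$$

For large $N$,

$$\Lambda^{N+1}\le e^{8.5N^2},\qquad D(3D)^N\le e^{5N^2}.\tag{3.1}$$

The algorithm works with $y\in\mathbf R^m$. We describe the problem in the coordinates

$$x_v:=W^{-v}y_v,\qquad 1\le v\le m,$$

and let $\mathcal B:=\{x:-\omega\le x_v\le1+\omega\text{ for all }v\}$.

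Divide the indices into consecutive blocks $1,\dots,N+1$. Block $N+1$ consists of $x_m$ alone. Each block $j\le N$ consists of $R-1$ *checkpoints* and three *switches* $x_{j,1},x_{j,2},x_{j,3}$. Block $j$ receives the *signal*

$$u_N:=4x_m,\qquad u_j:=x_{j+1,1}-x_{j+1,2}+x_{j+1,3}\quad(j<N).$$

Given a parameter $\lambda$, each variable $x_v$ has a *target*

$$\ell_v:=\begin{cases}u_j+1-i/R&\text{for checkpoint } i\in\{1,\dots,R-1\}\text{ of block }j,\\ 7u_j-(2s-1)&\text{for switch } s\in\{1,2,3\}\text{ of block }j,\\ \lambda&\text{for }v=m.\end{cases}$$

On $\mathcal B$ we have $|x_v-\ell_v|\le42$ for $v<m$. The coefficients of the variables in the targets have absolute value at most $28$. With $\Lambda_v:=\Lambda^j$ for $v$ in block $j$, define

$$F_\lambda(x):=\sum_{v=1}^m\Big(\frac{\Lambda_v}2(x_v-\ell_v)^2+e^{D(x_v-1)}+e^{-Dx_v}\Big).\tag{3.2}$$

Informally, each variable is drawn to its target but confined to about $[0,1]$. As $u_j$ rises from $0$ to $1$, the three switches turn on in succession, and $u_{j-1}$ runs through $0,1,0,1$. The checkpoints will force $u_j$ to rise slowly.

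We call a smooth function $h$ *negligible* if all its partial derivatives in $x$ of orders $1,\dots,N$ have absolute value at most $e^{-N^2}$ on $\mathcal B$.

**Lemma 3.1.** *Let $\lambda\in\{-1,1\}$ and $n:=5m$. There are affine functions $z_1,\dots,z_n$, with rational coefficients of length polynomial in $N$ and $\log\chi$, such that:*

*(i) $\{x:z_i\le G\text{ for all }i\}=\mathcal B$, and all these inequalities are strict in the interior of $\mathcal B$;*

*(ii) the linear part of $y\mapsto(z_1,\dots,z_n)$ has all singular values in $[1,2]$;*

*(iii) for $H:=\lceil2Nm\log W\rceil$ and any $\kappa\ge3m\log W$, each of the convex functions*

$$\sum_ie^{z_i},\qquad \sum_i\Big(e^{z_i}+\frac{e^{G-\kappa}}{2\kappa}(G-z_i)^2\Big),\qquad e^H\sum_i\log(1+e^{z_i-H}),\qquad e^H\log\Big(1+\sum_ie^{z_i-H}\Big)$$

*differs from $F_\lambda$ by a negligible function.*

*Proof.* Let $Z:=19N^2$. Choose positive rationals $\rho_v$ of polynomial length with $|2e^Z\rho_v^2-\Lambda_v|\le e^{-G}$. For each $v$ take the five functions

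$$D(x_v-1),\qquad -Dx_v,\qquad Z\pm\rho_v(x_v-\ell_v),\qquad y_v-3W^m .$$

The first two give the inequalities defining $\mathcal B$. By (3.1), $\rho_v\le e^{-5N^2}$, so the other three are less than $G$ on $\mathcal B$. This proves (i).

In the variables $y$, the fifth functions contribute an identity matrix. All other coefficients have absolute value at most $D/W$. This proves (ii).

For (iii), write $\zeta:=x_v-\ell_v$. The third and fourth exponentials add up to

$$2e^Z\cosh(\rho_v\zeta)=2e^Z+\tfrac12\Lambda_v\zeta^2+h_v(\zeta).$$

For $|\zeta|\le42$, all derivatives of $h_v$ are $\mathcal O(e^Z\rho_v^4+e^{-G})=\mathcal O(e^{-2N^2})$. The chain rule costs a factor of at most $28^N$. The fifth exponential has derivatives at most $W^{mN}e^{-W^m}$ on $\mathcal B$. Hence the derivatives of $\sum_ie^{z_i}-F_\lambda$ of orders $1,\dots,N$ are at most $\frac12e^{-N^2}$.

It remains to compare the other three functions with $\sum_ie^{z_i}$. The added quadratic has derivatives at most $e^{G-\kappa}n(5W^m)^2\le e^{-2N^2}$.

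For the last two functions, expand the logarithms in power series. The linear terms give $\sum_ie^{z_i}$. The term of degree $l\ge2$ is $\pm e^{-(l-1)H}/l$ times a sum of at most $n^l$ exponentials. Their exponents are at most $lG$ on $\mathcal B$ and have slopes at most $lW^m$ in each $x_v$. So the derivatives of the remainder are bounded by

$$\sum_{l\ge2}(ne^G)^l(lW^m)^Ne^{-(l-1)H}\le2(2^Nne^G)^2W^{-mN}\le e^{-2N^2}.\qquad\square$$

We now define the SDO instance. Let $\kappa:=\sigma\log q\ge3m\log W$, and take the functions $z_i$ for $\lambda=-1$. Set

$$S(y):=\frac1\kappa\,\mathrm{diag}(G-z_1,\dots,G-z_n),\qquad b:=(0,\dots,0,b_m)^T.\tag{3.3}$$

Here $b_m$ is a rational number, of length polynomial in $\kappa$, such that

$$\lambda_*:=\sigma e^{G-\kappa}W^m\Lambda^{-N-1}b_m\in[1,1+\omega].$$

The feasible set is $\mathcal B$. It is bounded and has a strictly feasible point, so the interior-point condition holds. Since $\sigma\psi(t)=\frac\kappa2t^2+e^{\kappa(1-t)}+\text{const}$, Lemma 3.1 gives

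$$\sigma e^{G-\kappa}\Phi_\mu=F_{\lambda(\mu)}+h+\text{const},\qquad\lambda(\mu):=\frac{\lambda_*}\mu-1,\tag{3.4}$$

where $h$ is negligible and independent of $\mu$.

The next lemma describes the Taylor models. A superscript $+$ denotes the value at $x^+:=x+p$.

**Lemma 3.2.** *Let $h$ be negligible, $0\le\lambda\le2\chi$, and $x,x^+\in\mathcal B$. Let $g$ be the gradient at $p$, in the coordinates $x$, of a Taylor polynomial of even order $r\in[2,N]$ of $F_\lambda+h$ about $x$. Then $|g_v|\le\chi e^{2G}$, and $\gamma_v:=g_v/\Lambda_v$ satisfies*

$$\gamma_v=x_v^+-\ell_v^++\alpha_vP(Dp_v)-\beta_vP(-Dp_v)+\xi_v,\qquad\alpha_v,\beta_v>0,\quad|\xi_v|\le\frac\omega4.\tag{3.5}$$

*Moreover, $|\alpha_vP(Dp_v)|\le\omega/4$ if $x_v\le1-\omega$, and $|\beta_vP(-Dp_v)|\le\omega/4$ if $x_v\ge\omega$.*

*Proof.* The Taylor polynomial reproduces the quadratic part of (3.2) exactly. Hence (3.5) holds with

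$$\alpha_v=De^{D(x_v-1)}/\Lambda_v,\qquad\beta_v=De^{-Dx_v}/\Lambda_v .$$

The error $\xi_v$ has two sources. The quadratic terms of the block below $v$ contribute at most $42\cdot28\,(R+2)/\Lambda$. The function $h$ contributes at most $e^{-N^2}(1+2m)^N$. Their sum is at most $\omega/4$.

Since $|p_v|\le2$, Lemma 2.3 and (3.1) give $D|P(\pm Dp_v)|\le e^{5N^2}$. The exponentials in $\alpha_v$ and $\beta_v$ are at most $e^G$ on $\mathcal B$, and at most $e^{-G}$ in the two cases stated. The remaining bounds follow. □

We call $x\in\mathcal B$ an *initial point* if $|x_m|\le\delta$ and $|x_v-\ell_v|\le\delta$ for every checkpoint $v$ of block $N$.

**Lemma 3.3.** *Let $f=F_\lambda+h$ be convex on $\mathbf R^m$, with $h$ negligible and $0\le\lambda\le1+2\omega$.*

*(i) For $\hat x\in[0,1]^m$, the set $\{x:f(x)\le f(\hat x)\}$ lies in the interior of $\mathcal B$.*

*(ii) A minimizer $x^*$ of $f$ satisfies $F_\lambda(x^*)=\mathcal O(R\Lambda^N)$ and $|x^*_m-\lambda|\le\delta/2$.*

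*(iii) If $\lambda\le\omega$, then $x^*$ is an initial point.*

*Proof.* The function $h$ varies by at most $1$ on $\mathcal B$, and

$$F_\lambda(\hat x)=\tfrac12\Lambda^{N+1}(\hat x_m-\lambda)^2+\mathcal O(R\Lambda^N)\le\Lambda^{N+1}.\tag{3.6}$$

On the boundary of $\mathcal B$ we have $F_\lambda\ge e^G$. Thus (i) follows from (3.1) and convexity.

Taking $\hat x_m=\min\{\lambda,1\}$ gives $F_\lambda(x^*)=\mathcal O(R\Lambda^N)$. Hence $|x_m^*-\lambda|=\mathcal O(\sqrt R\,\omega)\le\delta/2$, which is (ii).

In (iii) we have $|x_m^*|\le\delta$, so each checkpoint $v$ of block $N$ has its target in $[\frac1{2R},1-\frac1{2R}]$. Apply (3.5) with $p=0$ and $g=0$. Its right-hand side would be positive if $x^*_v>1-\omega$, and negative if $x^*_v<\omega$. So $x_v^*\in[\omega,1-\omega]$, and (3.5) gives $|x^*_v-\ell_v|\le\omega$. □

## 4 Complexity Results

Until Proposition 4.6 we fix a negligible function $h$, numbers $0\le\lambda_1\le\dots\le\lambda_K\le2\chi$, and points $x^0,\dots,x^K\in\mathcal B$ with $K\le2^N$. We assume that the step from $x^{k-1}$ to $x^k$, written in the variables $y$, is a $\chi$-admissible step of even order in $[2,N]$ for $F_{\lambda_k}+h$. A superscript $k$ denotes the value at $x^k$, and $\ell_m^k:=\lambda_k$.

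For a single step we use the notation of Lemma 3.2. The step is called *exact for $v$* if $|\gamma_v|\le\omega/4$. It is called *$j$-forcing* if it changes $u_j$ by more than $\omega$.

The following lemma is the only place where admissibility is used.

**Lemma 4.1.** *Every step satisfies $\gamma_vp_v\le\omega^4$ for all $v$. A $j$-forcing step is exact for all variables in blocks $1,\dots,j$.*

*Proof.* Let $\Gamma:=2m\chi e^{2G}$ and $\eta:=\omega^4/\Gamma$. Lemma 3.2 gives $|g^Tp|\le\Gamma$. In the variables $y$, the gradient has components $W^{-v}g_v$ and the step has components $W^vp_v$. So (2.1) implies $g^Tp\le0$ and

$$|g_v|\,|p_w|\le\chi\Gamma/W\le\eta^2\qquad\text{for }v<w.$$

If $|p_v|\le\eta$ for all $v$, the first assertion holds and the step is not forcing. Otherwise let $w$ be the largest index with $|p_w|>\eta$. Then $|g_v|\le\eta$ for $v<w$, and $|p_v|\le\eta$ for $v>w$. Hence

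$$\sum_{v\ne w}|g_vp_v|\le\Gamma\eta=\omega^4 .$$

Since $g^Tp\le0$, we also have $g_wp_w\le\omega^4$. The first assertion follows because $\Lambda_v\ge1$.

In a $j$-forcing step, some variable of block $j+1$ moves by more than $\omega/4>\eta$. So every $v$ in blocks $1,\dots,j$ satisfies $v<w$, and hence $|\gamma_v|\le\eta$. □

We next follow a single variable and omit its index.

**Lemma 4.2.** *(i) Every step satisfies $\min\{x,\ell^+\}-\omega\le x^+\le\max\{x,\ell^+\}+\omega$.*

*(ii) If the step is exact and $\omega\le x\le1-\omega$, then $|x^+-\ell^+|\le\omega$.*

*(iii) Suppose that at least $4G$ steps between times $k_0$ and $k_1$ are exact. If $a\le1$ and $\ell^k\ge a$ for $k_0<k\le k_1$, then $x^{k_1}\ge a-\delta$. If $a\ge0$ and $\ell^k\le a$ for these $k$, then $x^{k_1}\le a+\delta$.*

*(iv) Suppose that $x^{k_0}\le\delta$, and that for some $\vartheta\ge0$ we have $\ell^{k'}\ge\ell^k-\vartheta$ whenever $k_0<k\le k'\le k_1$. Then $x^{k'}\ge x^k-\vartheta-3\delta$ whenever $k_0\le k\le k'\le k_1$.*

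*Proof.* The relations (3.5) are symmetric under $x\mapsto1-x$, $\ell\mapsto1-\ell$. So it suffices to prove one half of (i) and of (iii).

(i) Suppose $p>\omega$. Then $Dp>G\ge N$, so $P(Dp)>0>P(-Dp)$. By (3.5) and Lemma 4.1,

$$x^+-\ell^+-\omega/4\le\gamma\le\omega^3 .$$

Thus $x^+\le\ell^++\omega$. If $p\le\omega$, then $x^+\le x+\omega$.

(ii) This is immediate from Lemma 3.2.

(iii) If $x^k\ge a-2\omega$ for some $k\in[k_0,k_1]$, then (i) gives $x^{k_1}\ge a-2\omega-2^N\omega\ge a-\delta$.

Assume instead that $x^k<a-2\omega$ throughout. Then every step in the interval starts below $1-\omega$ and satisfies

$$\gamma<-\tfrac32\omega-\beta P(-Dp).$$

If $p<1/D$, then $P(-Dp)>0$ and so $\gamma<-\omega$. Such a step is not exact, and Lemma 4.1 gives $p\ge-\omega^3$. Hence every exact step has $p\ge1/D$, and every step has $p\ge-\omega^3$. Just before the last exact step we therefore have

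$$x\ge-\omega+\frac{4G-1}D-2^N\omega^3\ge\omega .$$

By (ii), that step ends at $x^+\ge a-\omega$, a contradiction.

(iv) If $x^k\le2\delta$, the claim follows from $x^{k'}\ge-\omega$. Otherwise, iterating the upper bound in (i) shows that $\ell^t\ge x^k-\delta$ for some $t\in(k_0,k]$. All targets at times in $(k,k']$ are then at least $x^k-\delta-\vartheta$. Iterating the lower bound in (i) gives $x^{k'}\ge x^k-2\delta-\vartheta$. □

Part (iii) reflects the finiteness of the barrier. The terms $e^{D(x_v-1)}$ and $e^{-Dx_v}$ are at most $e^G$ on the feasible set, so they can hold a variable away from its target for only $\mathcal O(G)$ exact steps.

Put $\delta_j:=16^{N+1-j}\delta$ for $1\le j\le N$. Then $\delta\le\delta_j\le2^{2-N}\le\frac1{100R}$.

**Definition 4.3.** A time interval $[k_0,k_1]$ is a *$j$-sweep* if

* (S1) $|u_j^{k_0}|\le\delta_j$ and $u_j^{k_1}\ge1-\delta_j$;
* (S2) $u_j^{k'}\ge u_j^k-\delta_j$ whenever $k_0\le k\le k'\le k_1$;
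* (S3) $|x_v^{k_0}-\ell_v^{k_0}|\le\delta_j$ for every checkpoint $v$ of block $j$.

During a sweep, the signal has to stop near every multiple of $1/R$ in $(0,1)$.

**Lemma 4.4.** *A $j$-sweep contains times $k(1)<\dots<k(R-1)$ with*

$$|u_j^{k(i)}-i/R|\le2\delta_j .$$

*There is a $j$-forcing step between any two consecutive ones.*

*Proof.* Consider checkpoint $i$, whose target is $\ell=u_j+1-i/R$. By (S1) and (S3), $x^{k_0}\in[\omega,1-\omega]$.

Take a step that starts with $x\in[\omega,1-\omega]$. If it is $j$-forcing, Lemmas 4.1 and 4.2(ii) give $|x^+-\ell^+|\le\omega$. If it is not, then $|\ell^+-\ell|\le\omega$, and Lemma 4.2(i) gives $|x^+-\ell^+|\le|x-\ell|+2\omega$. Hence

$$|x^k-\ell^k|\le\delta_j+\delta/2\tag{4.1}$$

up to and including the first time $k(i)$ at which $x$ leaves $[\omega,1-\omega]$.

This time occurs within the sweep, because $\ell^{k_1}\ge1+1/R-\delta_j$. By (S1) and (S2), $\ell^k\ge1/R-2\delta_j$ throughout the sweep. So (4.1) excludes an exit below $\omega$, and $x^{k(i)}\in(1-\omega,1+\omega]$. It follows that

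$$|u_j^{k(i)}-i/R|=|\ell^{k(i)}-1|\le\delta_j+\delta/2+\omega\le2\delta_j .$$

Since $1/R>5\delta_j$, (S2) implies $k(i)<k(i+1)$. Between these times $u_j$ rises by at least $\frac1{2R}>2^N\omega$, so some step is $j$-forcing. □

**Lemma 4.5.** *For $j\ge2$, every $j$-sweep contains two disjoint $(j-1)$-sweeps.*

*Proof.* For $l=0,1,2,3$, define the times

$$t_l:=k(2lM+1),\qquad t_l':=k(2lM+1+4G),\qquad t_l'':=k(2lM+1+8G).$$

The last argument equals $(2l+1)M-1\le R-1$. By Lemma 4.4, each of $[t_l,t_l']$ and $[t_l',t_l'']$ contains at least $4G$ steps that are $j$-forcing. These steps are exact for blocks $j$ and $j-1$.

By (S2) and Lemma 4.4, we have $2l<7u_j<2l+1$ on $[t_l,t_l'']$. On this interval, switch $s$ of block $j$ has target above $1$ if $s\le l$, and below $0$ if $s>l$. Lemma 4.2(iii) and $x^k\in\mathcal B$ give, for all $k\in[t_l',t_l'']$,

$$|x_{j,s}^k-1|\le\delta\quad(s\le l),\qquad|x_{j,s}^k|\le\delta\quad(s>l).\tag{4.2}$$

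We claim that $I_l:=[t_l'',t_{l+1}']$ is a $(j-1)$-sweep for $l=0$ and for $l=2$. These two intervals are disjoint.

*(S1).* By (4.2), $|u_{j-1}|\le3\delta$ on $[t_l',t_l'']$, and $u_{j-1}\ge1-3\delta$ at time $t_{l+1}'$.

*(S3).* On $[t_l',t_l'']$, the target of checkpoint $i$ of block $j-1$ is within $3\delta$ of $1-i/R$. By both halves of Lemma 4.2(iii), the checkpoint is within $4\delta$ of $1-i/R$ at time $t_l''$. So it is within $7\delta$ of its target.

*(S2).* On $[t_l,t_{l+1}']$ we have $2l<7u_j<2l+3$. Hence the targets of the switches $s\le l$ stay above $1$, and those of the switches $s\ge l+2$ stay below $0$. By Lemma 4.2(iii), these two switches satisfy (4.2) throughout $I_l$. Together they change $u_{j-1}$ by at most $4\delta$.

The remaining switch is $s=l+1\in\{1,3\}$, and it has coefficient $+1$ in $u_{j-1}$. It is at most $\delta$ at time $t_l''$. Its target satisfies the hypothesis of Lemma 4.2(iv) with $\vartheta=7\delta_j$. Therefore, between any two times in $I_l$, the signal $u_{j-1}$ decreases by at most

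$$7\delta_j+3\delta+4\delta\le16\delta_j=\delta_{j-1}.\qquad\square$$

**Proposition 4.6.** *If $x^0$ is an initial point, then $x_m^k<\frac14$ for all $k\le K$.*

*Proof.* Suppose that $x_m^k\ge\frac14$. We check that $[0,k]$ is an $N$-sweep. Conditions (S1) and (S3) hold because $u_N=4x_m$ and $x^0$ is initial. The targets of $x_m$ are nondecreasing, so Lemma 4.2(iv) shows that $u_N$ never decreases by more than $12\delta\le\delta_N$. This is (S2).

By Lemma 4.5, the interval $[0,k]$ contains $2^{N-1}$ disjoint $1$-sweeps. Each has at least $R-2>2$ steps by Lemma 4.4. Hence $k>2^N$, a contradiction. □

We can now state the main results. For problem (1.1), let $\mathrm{gap}(y)$ denote the optimal value minus $b^Ty$.

**Theorem 4.7.** *There is an absolute constant $c$ with the following property. Let $N\ge c$ and $\chi\ge2$ be integers, and let $q\ge e$ and $\sigma\ge1$ satisfy*

$$\kappa:=\sigma\log q\ \ge\ cN^3(N^2+\log\chi).$$

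*Then there is an instance of (1.1) with diagonal matrices and $n=5m=\Theta(N^3)$ such that:*

*(i) The interior-point condition holds, and $y\mapsto\sum_iy_iA_i$ has condition number at most $2$. The matrices $\kappa C$ and $\kappa A_i$ are rational of length polynomial in $N$ and $\log\chi$. The vector $b$ is rational of length polynomial in $\kappa$.*

*(ii) The centers $y(\mu)$ with $\frac12\le\mu\le1$ are strictly feasible, and $\mathrm{gap}(y(\tfrac12))\le2^{-N}\mathrm{gap}(y(1))$.*

*(iii) Every run of the Trust-Region Barrier Algorithm satisfies*

$$\mathrm{gap}(y^k)>\tfrac12\,\mathrm{gap}(y^0)\qquad\text{for all }k\le2^N .$$

*Proof.* For a suitable $c$ we have $\kappa\ge3m\log W$, and we take the instance (3.3). Part (i) follows from Lemma 3.1 and the discussion of (3.3).

The gap is a fixed positive multiple of $1+\omega-x_m$. In (3.4) we have $\lambda(1)\in[0,\omega]$ and $\lambda(\frac12)\in[1,1+2\omega]$. By Lemma 3.3, the centers in (ii) lie in the interior of $\mathcal B$. The same lemma gives $|x_m|\le\delta$ at $y(1)$ and $x_m\ge1-\delta/2$ at $y(\frac12)$. This proves (ii).

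For (iii), the numbers $\lambda_k:=\lambda(\mu_k)$ are nondecreasing and lie in $[0,2\chi]$. Feasibility means $x^k\in\mathcal B$, and $x^0$ is an initial point by Lemma 3.3(iii). Proposition 4.6 gives $x_m^k<\frac14$, so

$$\frac{\mathrm{gap}(y^k)}{\mathrm{gap}(y^0)}>\frac{3/4}{1+\omega+\delta}>\frac12 .\qquad\square$$

**Theorem 4.8.** *Let $N$ be a sufficiently large integer and let $\chi\ge2$ be an integer. For each of the three forms*

$$f(y)=\sum_{i=1}^ne^{a_i^Ty+c_i},\qquad f(y)=\sum_{i=1}^n\log\big(1+e^{a_i^Ty+c_i}\big),\qquad f(y)=\log\Big(1+\sum_{i=1}^ne^{a_i^Ty+c_i}\Big),$$

*there is an instance with the following properties. It has $n=\Theta(N^3)$ and rational data of length polynomial in $N$ and $\log\chi$. The matrix with rows $a_i^T$ has condition number at most $2$, and $f$ attains its minimum $f^*$. Every sequence that starts at $y^0=0$, takes $\chi$-admissible steps of even order in $[2,N]$, and satisfies $f(y^k)\le f(y^0)$ for all $k$, has*

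$$f(y^k)-f^*>\tfrac12\big(f(y^0)-f^*\big)\qquad\text{for all }k\le2^N .$$

*Proof.* Apply Lemma 3.1 with $\lambda=1$. In each case a positive multiple of $f$ equals $F_1+h$ with $h$ negligible.

Let $x^0$ have checkpoint $i$ of block $N$ equal to $1-i/R$ and all other coordinates equal to $0$. This is an initial point. A rational translation of $y$ moves it to the origin and does not affect admissibility.

By Lemma 3.3(i), the minimum is attained and all iterates lie in $\mathcal B$. Proposition 4.6 with $\lambda_k=1$ gives $x_m^k<\frac14$, and hence $F_1(x^k)\ge\frac9{32}\Lambda^{N+1}$. By (3.6) and Lemma 3.3(ii),

$$F_1(x^0)=\tfrac12\Lambda^{N+1}+\mathcal O(R\Lambda^N),\qquad F_1(x^*)=\mathcal O(R\Lambda^N).$$

Since $h$ varies by at most $1$ on $\mathcal B$, the ratio of the two gaps is at least $\frac9{16}-\mathcal O(R/\Lambda)>\frac12$. □

**Remark 4.9.** Let $\log\chi$ and $\kappa$ be polynomial in $N$. Then the instances have polynomial size, and the lower bound is $2^{\Omega(n^{1/3})}$. The hypothesis of Theorem 4.7 can be met with $\sigma=\mathcal O(\log n)$ and $\log q$ polynomial in $n$, a range in which the bound of [8] is polynomial. So the same kernel gives a polynomial algorithm under primal-dual scaling and none in the class of Section 2. For $\chi\ge2\sqrt n$, that class includes trust regions measured by the Frobenius, spectral or trace norm of the change in $S$.

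**Remark 4.10.** In Theorem 4.8, the logarithm of the diameter of the initial level set is $\mathcal O(N^3(N^2+\log\chi))$. Hence no rule for choosing the radii or regularization weights in the Euclidean methods of [12, 16] yields an iteration bound polynomial in $n$ and the logarithm of the diameter.

**Remark 4.11.** The theorems make no claim about line searches along the Newton direction, dogleg or truncated conjugate gradient steps, momentum, or models of odd order. The instance depends on $\chi$, so regions whose eccentricity may grow with the length of the data, such as Dikin ellipsoids, are also outside their scope.
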